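# A Structure Theorem for Adversary Resilient Learned Filters in the Ideal Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learned Bloom filter (LBF) stores a model of its key set and a backup filter for the keys that the model misses. We ask how much memory learning can save under attack, and whether a different design could save more. We work in the ideal model, where the filter has a free secret random tape and the adversary has unbounded time.

Consider any filter with error $\varepsilon\le 1/32$ for any family of sets of at most $n$ keys. Suppose that it is always-bet secure against as many queries as the domain has elements, or that it is steady and limits the bet-or-pass profit of $n$ queries to $\varepsilon^n$. We prove that it can be replaced by a secure LBF whose model has *no false positives*. On every key set, memory grows by at most a factor $1+O(\log\log\frac1\varepsilon/\log\frac1\varepsilon)$ and a logarithmic additive term. The replacement need not be time-efficient.

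For zero-profit bet-or-pass security against unlimited queries, we also determine the optimal expected memory for every distribution on key sets, up to a logarithmic term. The worst-case ratio of such LBFs to this optimum is $1+\Theta(1/\log\frac1\varepsilon)$.

## 1 Introduction

A filter stores a set $S$ of $n$ keys from a domain of size $u$. It accepts every key, and accepts any other element with probability at most $\varepsilon$. For arbitrary sets in a large domain, this takes about $n\ell$ bits, where $\ell=\log_2(1/\varepsilon)$ [5]. Real key sets have structure, and Kraska et al. [9] proposed to exploit it. Their learned Bloom filter (LBF) accepts whatever a trained model accepts and keeps the remaining keys in a backup filter.

An adversary can exploit the same structure. A model that errs on one input tends to err on related inputs, and Reviriego et al. [18] turned this into practical attacks. For classical filters, Naor and Yogev [16] obtain security almost for free by applying a pseudorandom permutation to the domain. That permutation also destroys the structure that a model needs. Almashaqbeh, Bishop and Tirmazi [1] gave the first provably secure LBFs. They send every query to one of two keyed filters, which together store all $n$ keys. Their model improves performance on honest traffic, while the guarantee against the adversary comes from the keyed filters alone.

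This leaves a basic question open. *How much can the structure of the data reduce the cost of the adversarial guarantee itself?*

One saving is easy to see. Call a model *sound* if the set $T$ that it accepts is contained in $S$. A sound model with a keyed backup filter is secure, and it costs about

$$(\text{description length of }T)+\ell\,|S\setminus T| \tag{1}$$

bits. Other savings are conceivable, since a filter could hash related keys together, randomize its model, or change state between queries. Without an adversary, hashing related keys together beats (1) by an arbitrarily large factor. We show that, under either of two security hypotheses, no design beats (1) by more than a factor that tends to $1$ as $\varepsilon\to0$.

### 1.1 Contributions

Our theorems are in the *ideal model*. The filter has a free secret random tape, which plays the role of a perfect pseudorandom function (PRF). The adversary knows $S$ and is limited only in its number of queries. Memory means the expected length of the representation. We assume nothing about the data.

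**A structure theorem.** Let $\varepsilon\le1/32$, and take any filter satisfying one of the following.

- It is always-bet secure against $u$ queries. This is a polynomial number when the domain has polynomial size. The filter may change its state between queries.
- It does not change its state, and the bet-or-pass profit of $n$ queries is at most $\varepsilon^n$. The domain may have any size.

Then there is one class of models such that, for *every* key set, some sound model in the class makes (1) at most $1+O(\log\ell/\ell)$ times the filter's memory on that set, plus a logarithmic term (Theorem 2). Up to this factor, all the memory that such a filter saves comes from describing a subset of the keys losslessly. For always-bet security against $t<u$ queries, the conclusion holds inside every set of $t$ domain elements.

**The exact optimum.** Let $S$ have any distribution, and let $X_\varepsilon$ contain each domain element independently with probability $\varepsilon$. For zero-profit bet-or-pass security against $u$ queries, the optimal memory is the mutual information $I(S;S\cup X_\varepsilon)$, up to a logarithmic term (Theorem 3). Sound models bring (1) within a factor $1+4/\ln(1/\varepsilon)$ of it, again up to a logarithmic term. The order of this loss is tight (Theorem 4).

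**The price of security.** For $1/t\le\varepsilon\le1/32$, always-bet security against $t$ queries multiplies the memory of a filter for structured sets by $\Theta(\log t/\ell)$ in the worst case (Theorem 5). So the nearly free transformation of Naor and Yogev has no analogue for structured sets in the ideal model.

### 1.2 Related Work

**Security of filters.** The always-bet game is from Naor and Yogev [16]. The bet-or-pass game is from Naor and Oved [15] and was studied further by Lotan and Naor [12]. Almashaqbeh et al. [1] extend both games to LBFs, and they list unsteady filters and unbounded adversaries as open directions. These works do not determine how the cost of security depends on the structure of the keys.

**Memory of learned filters.** Mitzenmacher [13] and Vaidya et al. [20] optimize particular architectures. Bercea, Houen and Pagh [4] prove a lower bound for all filters when the keys are drawn independently and the queries follow a known distribution. Guo and Li [7] give a rate–distortion theorem for uniformly random key sets. Both bounds are non-adversarial. Ours allow arbitrary dependence among the keys, and they remain tight when the optimal memory is far below one bit per key.

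**Techniques.** We resample a hidden set from its posterior distribution, as in the proofs of the spread lemma [3] by Tao [19] and Mossel et al. [14]. In those proofs the hidden set is spread and the noise is independent. Here the hidden set is arbitrary and the noise is spread. Liu and Zadik [11] combine posterior resampling, an information–estimation inequality and minimax duality to study Bernoulli processes. Our main new step bounds the cost of making the resampled set an *exact subset* of $S$, with no loss depending on $n$ or $u$ (Lemmas 3 and 5). Lemma 5 uses an analogue of the Poisson identity of [8] and a standard tensorization argument for strong data processing (cf. [2]). We prove both.

### 1.3 Future Directions

**Computational security.** Our lower bounds apply to filters that become statistically secure once their PRF is idealized. They do not cover filters whose security remains only computational after that step.

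**Large domains with negligible profit.** Section 6.2 shows that on a large domain, a model whose errors are merely very rare can beat every sound model. We do not know whether such models, with a backup filter, are optimal in that regime.

## 2 Preliminaries

**Notation.** The domain is $\mathfrak D=\{v_1,\dots,v_u\}$, in a fixed order. We write $\mathcal F$ for a family of subsets of $\mathfrak D$, each of size at most $n$. Logarithms are binary unless written $\ln$. We put
$$\ell=\log(1/\varepsilon),\qquad \xi=\log n+\log(\ell+2)+\log\log(2u).$$
Constants in asymptotic notation are absolute. The set $X_p$ contains each element of $\mathfrak D$ independently with probability $p$, and is independent of the key set.

**Information theory.** We write $H$ for entropy, $I$ for mutual information and $\mathrm{KL}$ for relative entropy. The relative entropy between Bernoulli laws with means $a$ and $b$ is $d(a\|b)$. Besides the chain rule and data processing, we use three standard facts and their conditional versions.

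- **(F1)** For every law $Q$, $I(Y;Z)\le\mathbb E\,\mathrm{KL}(P_{Z|Y}\|Q)$, with equality when $Q=P_Z$.
- **(F2)** If $P$ is supported on an event $E$, then $\mathrm{KL}(P\|Q)\ge\log(1/Q(E))$.
- **(F3)** For every law $Q$, $H(Z)\le\mathbb E\log(1/Q(Z))$. Also, $H(Z)$ is at most the expected length of any prefix-free encoding of $Z$.

## 3 Definitions and Adversarial Models

### 3.1 Filters and Models

**Definition 1.** A *filter for $\mathcal F$* is a pair $\mathbf B=(\mathbf B_1,\mathbf B_2)$ of algorithms of unrestricted running time. Both read a random tape $R$, which is independent of the key set and holds all their coins.

- On input $S\in\mathcal F$, $\mathbf B_1$ outputs a representation $M$. For each value of $R$, the possible representations form a prefix-free set.
- Given $M$ and $x\in\mathfrak D$, $\mathbf B_2$ accepts or rejects. It always accepts when $x\in S$.

The filter is *steady* if $\mathbf B_2$ keeps no state between queries. Otherwise it may keep any amount of state. Its *memory on $S$* is $m(S)=\mathbb E|M|$, which we assume finite.

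The algorithms may depend on $\mathcal F$ or on a distribution over $\mathcal F$, so prior knowledge is free. Anything learned from the particular set $S$ is stored in $M$. Making a representation prefix-free adds only logarithmically many bits.

**Definition 2.** A *model class* $\mathcal T$ is a prefix-free set of strings $w$, each naming a set $T_w\subseteq\mathfrak D$. A model $w$ is *sound for $S$* if $T_w\subseteq S$. The *two-part length* of $S$ is
$$L_{\mathcal T}(S)=\min\{\,|w|+\ell\,|S\setminus T_w| \;:\; T_w\subseteq S\,\}.$$

### 3.2 Security Games

The adversary has unbounded time, knows the algorithms, and cannot see $R$. Both games proceed as follows.

1. The adversary chooses $S\in\mathcal F$, and the filter is built on $S$.
2. The adversary makes at most $t$ adaptive queries.
3. It passes or bets on an element $x^*$. The bet *wins* if $x^*\notin S$, $x^*$ was not queried, and the filter now accepts $x^*$.

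**Definition 3.** A filter is *$(t,\varepsilon)$-AB-secure* (always-bet) if every adversary wins with probability at most $\varepsilon$. It is *$(t,\varepsilon,\eta)$-BP-secure* (bet-or-pass) if every adversary has expected profit at most $\eta$. A winning bet pays $1/\varepsilon$, a losing bet pays $-1/(1-\varepsilon)$, and a pass pays $0$.

Passing never helps in the always-bet game, so $(t,\varepsilon,0)$-BP-security implies $(t,\varepsilon)$-AB-security. The profit is at most zero whenever each fresh non-key is accepted with probability at most $\varepsilon$, whatever the adversary has seen. The fingerprint filters of [1, 15] behave this way when their PRF is idealized. The further oracles in the games of [1] only help the adversary, so our lower bounds persist when they are added.

Several attacks below use the *scan*, which queries $v_1,\dots,v_u$ in order. The set of elements accepted during the scan contains $S$ and is a function of $(M,R)$. We write $p_i$ for the probability that the scan accepts $v_i$, given $S$ and the first $i-1$ answers. The adversary can compute $p_i$.

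## 4 Our Construction

**Construction: Sound-LBF.** We combine a sound model with the linear-algebra filter of Dietzfelbinger and Pagh [6] and Porat [17]. Let $\mathbb F$ be the field of size $2^{\lceil\ell\rceil}$. The tape supplies independent uniform values $b_x\in\mathbb F$ and $a_{x,i}\in\mathbb F^n$ for all $x\in\mathfrak D$ and $i\ge1$. To store $S$:

1. Choose $w$ attaining $L_{\mathcal T}(S)$. Let $j=|S\setminus T_w|$, and truncate every $a_{x,i}$ to its first $j$ coordinates.
2. Find the least $i$ for which $(a_{x,i})_{x\in S\setminus T_w}$ is a basis of $\mathbb F^j$.
3. Solve $\langle a_{x,i},z\rangle=b_x$ for all $x\in S\setminus T_w$. Store $M=(w,j,i,z)$, with $i$ in unary.

A query $x$ is accepted if $x\in T_w$ or $\langle a_{x,i},z\rangle=b_x$.

**Theorem 1.** *Suppose that $L_{\mathcal T}$ is finite on $\mathcal F$. In the ideal model, Sound-LBF is steady and $(t,\varepsilon,0)$-BP-secure for every $t$, even if the adversary sees $M$. Its memory on $S$ is at most $\frac{\lceil\ell\rceil}{\ell}L_{\mathcal T}(S)+\log(n+1)+5$.*

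*Proof.* Every key is accepted by construction. Each attempt in Step 2 succeeds with probability at least $\prod_{r\ge1}(1-2^{-r})>1/4$. Hence $\mathbb E\,i<4$, which gives the memory bound.

A non-key $x$ lies outside $T_w$. The values $b_x$ of the non-keys are independent of each other, of $M$, and of all the vectors $a_{y,i}$. So, given $M$, non-keys are accepted independently with probability $2^{-\lceil\ell\rceil}\le\varepsilon$. No bet has positive expected profit. ∎

If $w$ can be found and $T_w$ evaluated in polynomial time, the tape can be replaced by a PRF in the usual way. This adds one secret key and gives negligible profit against polynomial-time adversaries, provided that $1/\varepsilon$ is polynomial.

## 5 Security and Memory Analysis

### 5.1 The Structure Theorem

Our main result is a converse to Theorem 1.

**Theorem 2.** *Let $\varepsilon\le1/32$, let $\mathbf B$ be a filter for $\mathcal F$ in the ideal model, and let $V\subseteq\mathfrak D$. Suppose that either*

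*(a) $\mathbf B$ is $(t,\varepsilon)$-AB-secure for some $t\ge|V|$, or*

*(b) $\mathbf B$ is steady and $(n,\varepsilon,\varepsilon^n)$-BP-secure.*

*Then there is a model class $\mathcal T$ such that, for every $S\in\mathcal F$,*
$$L_{\mathcal T}(S\cap V)\le\alpha\, m(S)+O(\xi),$$
*where*
$$\alpha=\frac{\ell^2(\ell+\log\ell+4)}{(\ell-1)(\ell-2)(\ell-\log\ell)}=1+O\Big(\frac{\log\ell}{\ell}\Big).$$
*In particular, if $V=\mathfrak D$, then some Sound-LBF uses at most $(1+O(\log\ell/\ell))\,m(S)+O(\xi)$ bits on every $S\in\mathcal F$.*

The proof has four steps. Security first implies that the false positives are spread. We then draw a second key set $S'$ consistent with the filter's answers and show that it is a good model of $S$, though not a sound one. Next we show that removing its false positives is cheap. Finally, we turn the resulting random models into one fixed class.

**Definition 4.** Let $S$ be a random member of $\mathcal F$. A random set $A\supseteq S$ is a *$(\delta,C)$-spread cover* of $S$ if
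$$\Pr[U\subseteq A\mid S]\le C\delta^{|U|}$$
for every $U$ disjoint from $S$ with $|U|\le n$.

**Lemma 1.** *Assume the hypotheses of Theorem 2 with $V=\mathfrak D$. Put $\delta=\ell\varepsilon$ and $C=\ell/(\ell-1)$. Every random $S\in\mathcal F$ has a $(\delta,C)$-spread cover $A$ with*
$$I(S;A)\le C\,\mathbb E\,m(S)+\log C .$$

*Proof.* Let $A$ be the set accepted during the scan.

*Case (a).* Fix $S$. Let $G_S$ be the event that $p_i\le\delta$ for every $v_i\notin S$. Consider the adversary that scans and bets on the first non-key $v_i$ with $p_i>\delta$, just before it would query it. It wins with probability at least $\delta(1-\Pr[G_S])$. Hence $\Pr[G_S]\ge1-\varepsilon/\delta=1/C$.

For a set $U$ of non-keys, let $E_U$ be the event that every $v_i\in U$ has $p_i\le\delta$ and is accepted. If $v_i$ is the last element of $U$, then the first $i-1$ answers determine both $E_{U\setminus\{v_i\}}$ and $p_i$. Therefore $\Pr[E_U]\le\delta\Pr[E_{U\setminus\{v_i\}}]$, and by induction $\Pr[E_U]\le\delta^{|U|}$. It follows that
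$$\Pr[U\subseteq A\mid G_S]\le C\delta^{|U|}.$$

Now draw $S$ from its given law, and draw $R$ conditioned on $G_S$. In this experiment $A$ is a $(\delta,C)$-spread cover, and
$$I(S;A)\le I(S;R)+H(M\mid R).$$
Conditioning on $G_S$ multiplies probabilities by at most $C$. By (F1), with $Q$ the original law of the tape, the first term is at most $\log C$. By (F3), the second is at most $C\,\mathbb E\,m(S)$.

*Case (b).* Fix $S$ and distinct non-keys $x_1,\dots,x_j$, where $1\le j\le n$. Let $q_i$ be the probability that $x_1,\dots,x_i$ are all accepted, with $q_0=1$. Consider the adversary that queries $x_1,\dots,x_{i-1}$ and bets on $x_i$ exactly when all of them are accepted. Its expected profit is
$$\frac{q_i}{\varepsilon}-\frac{q_{i-1}-q_i}{1-\varepsilon}=\frac{q_i-\varepsilon q_{i-1}}{\varepsilon(1-\varepsilon)}.$$
Thus $q_i\le\varepsilon q_{i-1}+(1-\varepsilon)\varepsilon^n$. By induction, $q_j\le\varepsilon^j+\varepsilon^n\le2\varepsilon^j\le\delta^j$. So $A$ is a spread cover without any conditioning, and $I(S;A)\le H(M\mid R)\le\mathbb E\,m(S)$. ∎

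Given a cover $A$ of $S$, draw $S'$ from the conditional law of $S$ given $A$, using fresh randomness. Then $S'\subseteq A$, and the pair $(S,S')$ is exchangeable. Define
$$T=S\cap S',\qquad k=\mathbb E|S\setminus S'|=\mathbb E|S'\setminus S|,$$
$$\Delta=H(S'\setminus S\mid S')=H(S\setminus S'\mid S).$$
The set $T$ is a sound model that misses $k$ keys on average. Since $H(T\mid S')=\Delta$,
$$I(S;T)\le I(S;S')+\Delta. \tag{2}$$

**Lemma 2.** *If $A$ is a $(\delta,C)$-spread cover, then*
$$I(S;S')+k\log(1/\delta)\le I(S;A)+\log C.$$

*Proof.* The pairs $(S,A)$ and $(S',A)$ have the same law, and $S'$ is independent of $S$ given $A$. Therefore
$$I(S;A)=I(S';A,S)=I(S';S)+I(S';A\mid S).$$
Fix values $s,s'$ of $S,S'$. Given both values, $A$ certainly contains $s'\setminus s$. Given only $S=s$, it does so with probability at most $C\delta^{|s'\setminus s|}$. By (F2),
$$I(S';A\mid S)=\mathbb E\,\mathrm{KL}(P_{A|S,S'}\|P_{A|S})\ge k\log(1/\delta)-\log C.\qquad∎$$

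It remains to bound $\Delta$. Listing the false positives of $S'$ costs about $k\log(n/k)$ bits, which is too much when the model covers almost all keys. Instead, we use the fact that each non-key rarely enters $S'$. We will charge the false positives of $S'$ only a small fraction of the cost of excluding all non-keys.

**Lemma 3.** *Let $0<\gamma\le1$, and suppose that $\Pr[x\in S'\mid S]\le\gamma$ whenever $x\notin S$. Then*
$$\Delta\le2\gamma\big(I(S;T)+k\big)+\big(4+\log(1/\gamma)\big)k .$$

*Proof.* Let $X=X_{1/2}$ be independent of $(S,S')$. Put $W=S\cup X$ and $D=S'\setminus S$. The lemma follows by combining three inequalities:
$$\Delta\le2I(S;W\mid S')+2k, \tag{3}$$
$$I(S;W\mid S')\le\gamma\, I(S;W)+k+\tfrac k2\log(1/\gamma), \tag{4}$$
$$I(S;W)\le I(S;T)+k. \tag{5}$$

*Proof of (3).* Since $D\setminus X=S'\setminus W$, data processing gives
$$I(S;W\mid S')\ge I(D;D\setminus X\mid S')=H(D\setminus X\mid S')-k.$$
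The equality holds because $D\setminus X$ is a uniform subset of $D$, given $(D,S')$. Write $D_x$ for the indicator of $x\in D$, and $D_{<x}$ for the earlier indicators. Given $X$, the set $D\setminus X$ consists of the indicators $D_x$ with $x\notin X$. Conditioning reduces entropy, so, as in Shearer's inequality,
$$H(D\setminus X\mid S')\ge H(D\setminus X\mid S',X)\ge\mathbb E_X\sum_{x\notin X}H(D_x\mid D_{<x},S')=\frac\Delta2 .$$

*Proof of (4).* Let $r_x=\Pr[x\notin W\mid W_{<x}]$. Let $\beta_x=\Pr[x\notin W\mid S]$, which is $0$ for keys and $1/2$ for non-keys. The coordinates of $W$ are independent given $S$, so the chain rule gives
$$I(S;W)=\sum_x\mathbb E\,d(\beta_x\|r_x).$$
Given $S'$, define a reference law for $W$ one coordinate at a time. It omits $x$ with probability $\sigma_x=\gamma r_x$ if $x\in S'$, and with probability $\sigma_x=1/2$ otherwise. By (F1),
$$I(S;W\mid S')\le\sum_x\mathbb E\,d(\beta_x\|\sigma_x).$$
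There are four cases.

- If $x\notin S\cup S'$, the term is $0$.
- If $x\in S\setminus S'$, the term is $1$.
- If $x\in S\cap S'$, the term is $-\log(1-\gamma r_x)\le\gamma\,d(0\|r_x)$, by convexity.
- If $x\in S'\setminus S$, the term is $d(\frac12\|\gamma r_x)\le d(\frac12\|r_x)+\frac12\log(1/\gamma)$.

The sets $S'$ and $W$ are independent given $S$. The hypothesis therefore gives
$$\mathbb E\big[\mathbf 1_{x\in S'\setminus S}\,d(\tfrac12\|r_x)\big]\le\gamma\,\mathbb E\big[\mathbf 1_{x\notin S}\,d(\tfrac12\|r_x)\big].$$
Summing the four cases over $x$ proves (4).

*Proof of (5).* We have $I(S;W)\le I(S;T)+I(S;W\mid T)$. For fixed sets $T\subseteq S$, the law of $S\cup X$ has relative entropy $|S\setminus T|$ with respect to the law of $T\cup X$. By (F1), $I(S;W\mid T)\le k$. ∎

For the last step, let $\pi$ be a law on subsets of $\mathfrak D$, and define
$$Z_\pi(S)=\sum_{T\subseteq S}\pi(T)\,\varepsilon^{|S\setminus T|}.$$

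**Lemma 4.** *(i) If $S$ and $T\subseteq S$ are random sets and $T$ has law $\pi$, then*
$$\mathbb E\log(1/Z_\pi(S))\le I(S;T)+\ell\,\mathbb E|S\setminus T|.$$
*(ii) For every $\pi$ there is a model class $\mathcal T$ with $L_{\mathcal T}(S)\le\log(1/Z_\pi(S))+O(\xi)$ for all $S\in\mathcal F$.*

*Proof.* (i) For each value of $S$,
$$Z_\pi(S)\ge\mathbb E\Big[\frac{\pi(T)\,\varepsilon^{|S\setminus T|}}{P(T\mid S)}\;\Big|\;S\Big].$$
Take logarithms, apply Jensen's inequality, and average over $S$.

(ii) Give the empty set the name $0$. This handles every $S$ with $Z_\pi(S)<\varepsilon^n$. For each other $S$, there is some $j\in\{0,\dots,n\}$ with
$$q_S:=\pi\{T\subseteq S:|S\setminus T|=j\}\ge\frac{Z_\pi(S)\,\varepsilon^{-j}}{n+1}.$$
Draw $T_1,T_2,\dots$ independently from $\pi$. The first $\lceil\ln(2|\mathcal F|)/q_S\rceil$ draws all miss this event with probability at most $1/(2|\mathcal F|)$. By a union bound, we can fix a sequence that succeeds for every $S$.

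Since $|\mathcal F|\le(u+1)^n$, the successful index $i$ for $S$ satisfies
$$\log i\le\log(1/Z_\pi(S))-\ell j+O(\xi)\le n\ell+O(\xi).$$
Name $T_i$ by a $1$ followed by a prefix-free code for $i$ of length $\log i+2\log\log(2i)+O(1)$. For successful indices this length is $\log i+O(\xi)$. Adding $\ell j$ gives the claim. ∎

*Proof of Theorem 2.* We first reduce to $V=\mathfrak D$. For each trace $S\cap V$, choose a member of $\mathcal F$ with that trace and least memory. Building $\mathbf B$ on these representatives, and allowing only queries in $V$, gives a filter for the traces that satisfies the same hypothesis.

Let $S$ have any law $\mu$ on $\mathcal F$. Take $A,\delta,C$ from Lemma 1, and define $S',T,k,\Delta$ as above. Put
$$F=I(S;T)+\ell k,\qquad J=I(S;A)+\log C\le C\,\mathbb E\,m(S)+2\log C .$$
For $x\notin S$ we have $\Pr[x\in S'\mid S]\le\Pr[x\in A\mid S]\le C\delta\le1/\ell$. The last inequality says $\ell^3/(\ell-1)\le2^\ell$, which holds for $\ell\ge5$. Lemma 3 with $\gamma=1/\ell$ now gives
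$$\Delta\le(2/\ell)F+(4+\log\ell)k.$$
Since $\log(1/\delta)=\ell-\log\ell$, Lemma 2 and (2) give
$$F\le J+k\log\ell+\Delta,\qquad k\le\frac{J}{\ell-\log\ell}.$$
Combining these three bounds,
$$\Big(1-\frac2\ell\Big)F\le\frac{\ell+\log\ell+4}{\ell-\log\ell}\,J,$$
so $F\le\alpha\,\mathbb E\,m(S)+O(1)$.

Let $\Pi$ be the compact convex set of laws $\pi$ with $\pi(\varnothing)\ge1/2$. Apply Lemma 4(i), and average the law of $T$ with the point mass at $\varnothing$. The averaging costs at most one bit, so
$$\max_\mu\min_{\pi\in\Pi}\ \sum_S\mu(S)\Big(\log\frac1{Z_\pi(S)}-\alpha\,m(S)\Big)\le O(1).$$
The sum is continuous, linear in $\mu$ and convex in $\pi$. By the minimax theorem, a single $\pi$ satisfies $\log(1/Z_\pi(S))\le\alpha\,m(S)+O(1)$ for all $S\in\mathcal F$. Lemma 4(ii) gives the model class, and Theorem 1 gives the final assertion. ∎

### 5.2 The Exact Optimum Against a Bet-or-Pass Adversary

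We now fix any law $\mu$ with support $\mathcal F$ and any $\varepsilon\in(0,1)$. For $S\sim\mu$, let
$$I_\varepsilon=I(S;S\cup X_\varepsilon).$$
The next theorem shows that independent false positives are optimal when the adversary can scan the domain.

**Theorem 3.** *Let $t\ge u$. In the ideal model, every $(t,\varepsilon,\eta)$-BP-secure filter for $\mathcal F$, steady or not, satisfies*
$$\mathbb E\,m(S)\ge I_\varepsilon-\eta\,u\,n\big(\ell+\log(u+1)\big).$$
*Some steady $(t,\varepsilon,0)$-BP-secure filter satisfies $\mathbb E\,m(S)\le I_\varepsilon+\log(I_\varepsilon+1)+5$.*

*Proof.* Let $A$ be the set accepted during the scan. Then $I(S;A)\le H(M\mid R)\le\mathbb E\,m(S)$. Define the increasing set function
$$f(A)=\sum_{s\subseteq A}\mu(s)\,\varepsilon^{-|s|}.$$
The weights $\mu(s)\varepsilon^{-|s|}/f(A)$ form a probability law on the sets $s\subseteq A$. Using this law in (F3) to bound $H(S\mid A)$, we get
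$$I(S;A)\ge\ell\,\mathbb E|S|-\mathbb E\log f(A).$$
For $W=S\cup X_\varepsilon$ the same weights are the true posterior, so
$$I_\varepsilon=\ell\,\mathbb E|S|-\mathbb E\log f(W).$$

To compare the two, take uniform variables $\theta_1,\dots,\theta_u\in[0,1]$, independent of each other and of $S$. Generate $A$ in order by accepting $v_i$ when $\theta_i\le p_i$. Put $v_i\in X_\varepsilon$ when $\theta_i\le\varepsilon$.

Fix $S$ and $v_i\notin S$. An adversary can scan the first $i-1$ elements and bet on $v_i$ exactly when $p_i>\varepsilon$. Its expected profit is $\mathbb E(p_i-\varepsilon)^+/(\varepsilon(1-\varepsilon))$, so $\mathbb E(p_i-\varepsilon)^+\le\eta$. By a union bound, $\Pr[A\not\subseteq W\mid S]\le u\eta$.

If $A\subseteq W$, then $f(A)\le f(W)$. In all cases, $f(A)\le\varepsilon^{-n}$ and $f(W)\ge\mu(S)$. Hence
$$\mathbb E\log f(A)-\mathbb E\log f(W)\le u\eta\,\big(n\ell+H(S)\big).$$
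Since $H(S)\le n\log(u+1)$, the lower bound follows.

For the upper bound we use one-shot channel simulation [10, Section III]. It states the following for any pair $(S,W)$. With shared randomness independent of $S$, an encoder that sees $S$ can send a prefix-free message from which a decoder produces $W$ with exactly the prescribed law given $S$. The expected message length is at most $I(S;W)+\log(I(S;W)+1)+5$. Use the tape as the shared randomness, store the message, and accept the elements of $W=S\cup X_\varepsilon$. Non-keys are accepted independently with probability $\varepsilon$, so no bet has positive expected profit. ∎

### 5.3 The Sharp Loss of Sound Models

Against this optimum, we can determine the order of the loss exactly.

**Theorem 4.** *For every $\mu$ and every $\varepsilon\in(0,1)$, there is a model class $\mathcal T$ with*
$$\mathbb E\,L_{\mathcal T}(S)\le\Big(1+\frac4{\ln(1/\varepsilon)}\Big)I_\varepsilon+O(\xi).$$
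*Conversely, for all integers $n,\ell\ge1$, there is a law on $n$-element sets with $I_\varepsilon\le n(\ell-\frac12)$ and $\mathbb E\,L_{\mathcal T}(S)\ge n\ell$ for every $\mathcal T$.*

The proof rests on a sharper form of Lemma 3 for independent noise.

**Lemma 5.** *For the cover $A=S\cup X_\varepsilon$, we have $\Delta\le4I_\varepsilon/\ln(1/\varepsilon)$.*

*Proof.* We measure information in nats and put $\Lambda=\ln(1/\varepsilon)$. Give each element $x$ an independent exponential variable $\tau_x$ of mean $1$, and let
$$W_s=S\cup\{x:\tau_x>s\},\qquad\varphi(s)=I(S;W_s).$$
We take $A=W_\Lambda$. Then $\varphi(0)=0$ and $\varphi(\Lambda)=I_\varepsilon$.

Fix $s\in(0,\Lambda)$. The set $W_s$ is obtained from $W_\Lambda$ by adding each missing element independently, with a probability that does not depend on $S$. Hence $(S',W_s)$ and $(S,W_s)$ have the same law. Put
$$D=S\setminus S',\qquad\rho_x=\Pr[x\notin S\mid W_s],$$
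so that $\Delta=H(D\mid S)$.

*Step 1: the derivative of $\varphi$.* We claim that
$$\varphi'(s)=\mathbb E\sum_{x\in W_s\setminus S}\ln\frac1{\rho_x}=\mathbb E\sum_{x\in W_s}\rho_x\ln\frac1{\rho_x}. \tag{6}$$
Give each coordinate its own time parameter and vary only that of $x$. Let $W_{-x}$ denote the other coordinates. Put $a=\Pr[x\notin S\mid W_{-x}]$ and $b=1-e^{-s}$. With $h$ the binary entropy function,
$$I(S;W_s)=I(S;W_{-x})+\mathbb E\,[h(ab)-a\,h(b)].$$
Only $b$ depends on the time of $x$. The partial derivative is therefore
$$\mathbb E\Big[a(1-b)\ln\frac{1-ab}{a(1-b)}\Big].$$
Given $W_{-x}$, the event $x\in W_s\setminus S$ has probability $a(1-b)$. When $x\in W_s$, we have $\rho_x=a(1-b)/(1-ab)$. Summing over $x$ proves the first equality in (6), and conditioning on $W_s$ proves the second.

*Step 2: $H(D\mid S,W_s)\le2\varphi'(s)$.* Apply (F3) with the law that puts each $x\in S$ in $D$ independently with probability $\rho_x/(1+\rho_x)$. This gives
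$$H(D\mid S,W_s)\le\mathbb E\sum_{x\in D}\ln\frac1{\rho_x}+\mathbb E\sum_{x\in S}\ln(1+\rho_x).$$
We have $D\subseteq W_s\setminus S'$, and $(S',W_s)$ has the law of $(S,W_s)$. So the first term is at most $\varphi'(s)$, by (6). The second term is at most
$$\mathbb E\sum_{x\in S}\rho_x=\mathbb E\sum_{x\in W_s}\rho_x(1-\rho_x)\le\varphi'(s),$$
because $1-\rho\le\ln(1/\rho)$.

*Step 3: $I(D;W_s\mid S)\le(s/\Lambda)\Delta$.* Fix $S$. For $x\notin S$, let $Y_x$ and $Y'_x$ indicate $x\in W_\Lambda$ and $x\in W_s$. We first show that
$$I(Z;Y'_x)\le(s/\Lambda)\,I(Z;Y_x) \tag{7}$$
for any $Z$ that is independent of $Y'_x$ given $Y_x$.

Fix a value $z$, and write $\Pr[Y_x=0\mid Z=z]=c(1-e^{-\Lambda})$. Then $\Pr[Y'_x=0\mid Z=z]=c(1-e^{-s})$. The relative entropy of this conditional law of $Y'_x$ with respect to its unconditional law is
$$g(s)=(1-e^{-s})\,c\ln c+e^{-s}\,y\ln y,\qquad y=c+(1-c)e^s .$$
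The corresponding quantity for $Y_x$ is $g(\Lambda)$. If $c=0$, then $g(s)=s$. Otherwise, using $y'=y-c$,
$$g'(s)=e^{-s}\Big(c\ln\frac cy+y-c\Big),\qquad g''(s)=c\,e^{-s}\Big(\frac cy-1-\ln\frac cy\Big)\ge0 .$$
In both cases $g$ is convex on $[0,\Lambda]$ and $g(0)=0$. Thus $g(s)\le(s/\Lambda)g(\Lambda)$, and averaging over $z$ proves (7).

The pairs $(Y_x,Y'_x)$ are independent, and $Y'$ arises from $Y$ by coordinatewise noise independent of $(D,Y)$. The chain rule, data processing and (7) give
$$\begin{aligned}
I(D;Y')&=\sum_xI(D,Y'_{<x};Y'_x)\le\sum_xI(D,Y_{<x};Y'_x)\\
&\le\frac s\Lambda\sum_xI(D,Y_{<x};Y_x)=\frac s\Lambda\,I(D;Y)\le\frac s\Lambda\,H(D).
\end{aligned}$$
Averaging over $S$ completes the step.

Adding Steps 2 and 3 yields $(1-s/\Lambda)\Delta\le2\varphi'(s)$. Integrating over $(0,\Lambda)$ gives $\Lambda\Delta/2\le2\varphi(\Lambda)$. ∎

*Proof of Theorem 4.* The set $S\cup X_\varepsilon$ is an $(\varepsilon,1)$-spread cover. By (2), Lemma 2 and Lemma 5,
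$$I(S;T)+\ell k\le I_\varepsilon+\Delta\le\big(1+4/\ln(1/\varepsilon)\big)I_\varepsilon.$$
Both parts of Lemma 4 now give the model class.

For the converse, split the domain into $n$ blocks of size $1/\varepsilon$. Let $S$ contain one independent uniform element of each block. A sound model, followed by $\ell$ bits for each block that it misses, is a prefix-free encoding of $S$. Hence $\mathbb E\,L_{\mathcal T}(S)\ge H(S)=n\ell$.

On the other hand, $X_\varepsilon$ contains a non-key of a given block with probability $1-(1-\varepsilon)^{1/\varepsilon-1}\ge1/2$. In that case, given $S\cup X_\varepsilon$, the block's key is uniform over at least two candidates. The blocks are independent, so $H(S\mid S\cup X_\varepsilon)\ge n/2$. ∎

The filter of Theorem 3 satisfies both hypotheses of Theorem 2. For integer $\ell$, this example therefore shows that the factor $\alpha$ cannot be lowered below $1+1/(2\ell)$.

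## 6 Evaluation

We evaluate the bounds on *clustered keys*, a simple form of the correlation behind the mutation attacks of [18]. The domain has $g$ groups, and each group has $N\ge2$ disjoint clusters of $K$ elements. A key set consists of one whole cluster from each group, so $n=gK$ and $u=nN$.

A *fingerprint filter* stores a $b$-bit random hash of the chosen cluster in each group. It accepts an element when the hash of its cluster matches the stored one. It uses $gb$ bits and accepts each fixed non-key with probability $2^{-b}$.

In contrast, for a uniformly random key set, every model class satisfies
$$\mathbb E\,L_{\mathcal T}(S)\ge g\min\{\log N,\,K\ell\}. \tag{8}$$
To see this, let $w$ be the best model for $S$, and let $j$ count the groups that $T_w$ does not meet. Soundness means that $w$ identifies the cluster in every other group. Hence
$$g\log N=H(S)\le\mathbb E\,[\,|w|+j\log N\,].$$
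Multiplying by $\min\{1,K\ell/\log N\}$ and using $L_{\mathcal T}(S)\ge|w|+jK\ell$ proves (8).

### 6.1 The Price of Security

Call a steady filter an *$\varepsilon$-filter* if it accepts each fixed non-key with probability at most $\varepsilon$.

**Theorem 5.** *Let $1/t\le\varepsilon\le1/32$. In the ideal model, every $\varepsilon$-filter can be made $(t,\varepsilon)$-AB-secure by multiplying its memory by $O(\log t/\ell)$.*

*Conversely, for all sufficiently large $t$, some family of sets of size $\Theta(\sqrt t)$ has an $\varepsilon$-filter with $m_0$ bits, while every $(t,\varepsilon)$-AB-secure filter for it uses $\Omega(m_0\log t/\ell)$ bits on some set. This holds for steady and unsteady filters.*

*Proof.* For the upper bound, keep $1+\lceil\log(t+1)/\ell\rceil$ independent copies and accept when all of them accept. Each fixed non-key is then accepted with probability at most $\varepsilon/(t+1)$. Fix the adversary's coins. Until it sees a false positive, it behaves as it would against an exact membership oracle. That run involves at most $t+1$ fixed elements, including the bet. A union bound shows that it wins with probability at most $\varepsilon$.

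For the lower bound, take clustered keys with $K=\lceil\log t\rceil$, $g=\lfloor\sqrt t/K\rfloor$ and $N=\lfloor\sqrt t\rfloor$. The fingerprint filter uses $m_0=g\lceil\ell\rceil$ bits. Since $u\le t$, Theorem 2(a) applies with $V=\mathfrak D$. Together with (8), it gives
$$\alpha\,\mathbb E\,m(S)\ge g\log N-O(\log t).$$
The factor $\alpha$ is bounded for $\ell\ge5$, so $\mathbb E\,m(S)=\Omega(g\log t)$. ∎

### 6.2 Limits of the Structure Theorem

**Some hypothesis like (a) or (b) is necessary.** Let $n$ be a large fourth power. Take clustered keys with $\varepsilon=1/32$, $g=K=\sqrt n$ and $N=2^{K\ell}$. By (8), every model class has $\mathbb E\,L_{\mathcal T}(S)\ge5n$. The fingerprint filter with $b=n^{1/4}$ uses only $n^{3/4}$ bits. By the union bound above, a $t$-query adversary wins against it with probability at most $(t+1)2^{-b}$, which is negligible for polynomial $t$. So the condition $t\ge|V|$ cannot be dropped from (a), and the profit $\varepsilon^n$ in (b) cannot be replaced by an arbitrary negligible function.

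**Honest traffic.** Our bounds measure the cost of the adversarial guarantee. A model with false positives can still lower the error on honest queries, as it does in [1]. The two goals can be combined by running any steady filter tuned for honest traffic beside a Sound-LBF with an independent tape, and accepting only when both accept. The proof of Theorem 1 still applies, the honest error does not increase, and the two memories add.
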